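# A SHORT PROOF OF HAEBERLY'S NONDEGENERACY THEOREM FOR MIXED SEMIDEFINITE–QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixed semidefinite–quadratic program with linearly independent constraints, and a primal–dual solution with zero duality gap. Haeberly [10] proved that the Jacobian of the XZ+ZX Newton system is nonsingular at such a solution exactly when primal nondegeneracy, dual nondegeneracy and strict complementarity hold. We give a short, self-contained proof of both implications. It examines a vector orthogonal to the range of the Jacobian, so that the linearized complementarity equations never have to be solved.

## 1. Mixed Programs and Their Newton System

We first fix the setting, which is that of [10]. Let
$$\mathcal E=\mathcal S^{N_1}\times\cdots\times\mathcal S^{N_s}\times\mathbb R^{n_1+1}\times\cdots\times\mathbb R^{n_q+1}.$$
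The factors, or blocks, are of two kinds.

- A *semidefinite block* $\mathcal S^p$ consists of the real symmetric $p\times p$ matrices. It carries the inner product $U\bullet V=\operatorname{trace}(UV)$ and the cone of positive semidefinite matrices.
- A *quadratic block* $\mathbb R^{p+1}$ consists of vectors $x=(x_0,\bar x)$ with $\bar x\in\mathbb R^p$. It carries the inner product $u\bullet v=u^Tv$ and the cone $x_0\ge\|\bar x\|$.

We give $\mathcal E$ the sum of these inner products and let $\mathcal K$ be the product of these cones. Take $C\in\mathcal E$, $b\in\mathbb R^m$, and linearly independent $A_1,\dots,A_m\in\mathcal E$ with span $\mathcal L$. The mixed semidefinite–quadratic program (SDQP) and its dual are
$$\begin{aligned}
&\min\ \{\,C\bullet X \mid A_k\bullet X=b_k\ (1\le k\le m),\ X\in\mathcal K\,\},\\
&\max\ \{\,b^Ty \mid \textstyle\sum_k y_kA_k+Z=C,\ Z\in\mathcal K\,\}.
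\end{aligned}\tag{1.1}$$
A *solution* is a feasible triple $(X,y,Z)$ with $X\bullet Z=0$. Under the primal and dual Slater condition assumed in [10], these are exactly the optimal triples [12]. We have no other use for that condition.

For $X\in\mathcal E$, define an operator $M_X$ on $\mathcal E$ block by block. On semidefinite and quadratic blocks, respectively,
$$M_XW=XW+WX,\qquad M_xw=\mathbf{Arw}(x)\,w=\begin{bmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{bmatrix}w .$$
This operator is self-adjoint, and $M_XZ=M_ZX$. The XZ+ZX Newton system [4, 10] consists of the equality constraints in (1.1) and the equation $M_XZ=0$. Its Jacobian at $(X,y,Z)$ is
$$(U,\eta,V)\longmapsto\Big((A_k\bullet U)_{k},\ \ \textstyle\sum_k\eta_kA_k+V,\ \ M_ZU+M_XV\Big).$$
The first two components vanish exactly when $U\in\mathcal L^\perp$, $V\in\mathcal L$, and $\eta$ is the coordinate vector of $-V$ in the basis $(A_k)$. So the Jacobian is nonsingular if and only if
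$$\Phi:\mathcal L^\perp\times\mathcal L\to\mathcal E,\qquad \Phi(U,V)=M_ZU+M_XV \tag{1.2}$$
is injective. This is condition (1.10) of [10]. The domain and target of $\Phi$ have the same dimension, so it is also equivalent to surjectivity of $\Phi$.

We will use two elementary facts about positive semidefinite self-adjoint operators $P$ and $Q$:
$$W\bullet PW=0\iff PW=0, \tag{1.3}$$
$$PQ=QP\ \Longrightarrow\ PQ\succeq0. \tag{1.4}$$
The first holds because $W\bullet PW=\|P^{1/2}W\|^2$. For the second, $P^{1/2}$ is a polynomial in $P$, so $PQ=P^{1/2}QP^{1/2}$.

## 2. Nondegeneracy and Strict Complementarity

The following notions come from [3] for semidefinite programs and from [5] for mixed programs. We use the same definitions as [10].

For $X\in\mathcal K$, the tangent space $\mathcal T_X$ is the product of the tangent spaces of the blocks, and we put $\mathcal N_X=\mathcal T_X^\perp$. In a semidefinite block, $\mathcal T_X$ is the tangent space at $X$ to the manifold of symmetric matrices of the same rank. Near $X$ this manifold is the congruence orbit $\{GXG^T\mid G \text{ invertible}\}$, so $\mathcal T_X=\{HX+XH^T\mid H\in\mathbb R^{p\times p}\}$. Since $W\bullet(HX+XH^T)=2\operatorname{trace}(HXW)$, we get
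$$\mathcal N_X=\{W\in\mathcal S^p\mid XW=0\}. \tag{2.1}$$
In a quadratic block, $\mathcal T_x$ is the whole block at an interior point of the cone, the tangent hyperplane at a nonzero boundary point, and $0$ at the origin. Thus
$$\mathcal N_x=\begin{cases}0&\text{if }x_0>\|\bar x\|,\\ \mathbb R\,(x_0,-\bar x)&\text{if }x_0=\|\bar x\|>0,\\ \mathbb R^{p+1}&\text{if }x=0.\end{cases}\tag{2.2}$$

**Definition 2.1.** A point $X\in\mathcal K$ is *primal nondegenerate* if $\mathcal T_X+\mathcal L^\perp=\mathcal E$, that is, if $\mathcal N_X\cap\mathcal L=0$. A point $Z\in\mathcal K$ is *dual nondegenerate* if $\mathcal T_Z+\mathcal L=\mathcal E$, that is, if $\mathcal N_Z\cap\mathcal L^\perp=0$.

**Definition 2.2.** A pair $X,Z\in\mathcal K$ with $X\bullet Z=0$ is *strictly complementary* if both of the following hold.

- In each semidefinite block $\mathcal S^p$, the ranks of the two components add up to $p$.
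- In each quadratic block, either one component is zero and the other is interior, or both are nonzero boundary points.

The next lemma is all that we need to know about the cones. Its content is familiar from the Jordan-algebraic theory [7, 8], and the Cauchy–Schwarz step in its proof goes back to [1]. We verify everything directly.

**Lemma 2.3.** *Let $X,Z\in\mathcal K$ satisfy $X\bullet Z=0$. Then:*

*(a) $M_X$ and $M_Z$ are positive semidefinite, with kernels $\mathcal N_X$ and $\mathcal N_Z$;*

*(b) $M_X$ and $M_Z$ commute;*

*(c) $(X,Z)$ is strictly complementary if and only if $\mathcal N_X\cap\mathcal N_Z=0$.*

*Proof.* Each block contributes a nonnegative term to $X\bullet Z$, so every term is zero. We may therefore treat one block at a time. By symmetry, it suffices to prove (a) for $X$.

*Semidefinite block.* Part (a) follows from $W\bullet M_XW=2\|X^{1/2}W\|^2$, together with (1.3) and (2.1). Next, $\|X^{1/2}Z^{1/2}\|^2=X\bullet Z=0$ gives $XZ=ZX=0$. Hence
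$$M_XM_ZW=XWZ+ZWX=M_ZM_XW,$$
which is (b). The ranges of $X$ and $Z$ are orthogonal, so $\ker X\cap\ker Z$ has dimension $p-\operatorname{rank}X-\operatorname{rank}Z$. By (2.1), $\mathcal N_X\cap\mathcal N_Z$ consists of the symmetric matrices with all columns in this subspace. It is zero exactly when the subspace is zero (consider $vv^T$), which is (c).

*Quadratic block.* Part (a) is trivial for $x=0$. Otherwise $x_0>0$, and
$$x_0\,(w\bullet M_xw)=\|x_0\bar w+w_0\bar x\|^2+(x_0^2-\|\bar x\|^2)\,w_0^2 .$$
The right side is nonnegative and vanishes exactly on the space (2.2), so (a) follows from (1.3).

Suppose that one of $x,z$ is zero, say $x$. Then $M_x=0$, which gives (b). Also $\mathcal N_x\cap\mathcal N_z=\mathcal N_z$ is zero exactly when $z$ is interior, which gives (c).

Suppose that neither is zero. Then $\bar x/x_0$ and $\bar z/z_0$ lie in the unit ball and have inner product $-1$, so they are opposite unit vectors. Hence $M_x/x_0+M_z/z_0=2I$, which gives (b). Both sides of (c) hold, because $x$ and $z$ are nonzero boundary points, and $\mathcal N_x=\mathbb Rz$ is orthogonal to $\mathcal N_z=\mathbb Rx$. □

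## 3. Main Result

**Theorem 3.1** (Haeberly [10]). *Let $A_1,\dots,A_m$ be linearly independent, and let $(X,y,Z)$ be feasible for (1.1) with $X\bullet Z=0$. The following are equivalent.*

*(i) The Jacobian of the Newton system is nonsingular at $(X,y,Z)$.*

*(ii) $X$ is primal nondegenerate, $Z$ is dual nondegenerate, and $(X,Z)$ is strictly complementary.*

*Proof.* By Lemma 2.3(a) and (c), statement (ii) says that
$$\ker M_X\cap\mathcal L=0,\qquad \ker M_Z\cap\mathcal L^\perp=0,\qquad \ker M_X\cap\ker M_Z=0. \tag{3.1}$$
Since $W\bullet\Phi(U,V)=M_ZW\bullet U+M_XW\bullet V$, a vector $W$ is orthogonal to the range of $\Phi$ if and only if
$$M_ZW\in\mathcal L\quad\text{and}\quad M_XW\in\mathcal L^\perp. \tag{3.2}$$

Assume (i), so that $\Phi$ is bijective. Its injectivity on $0\times\mathcal L$ and on $\mathcal L^\perp\times0$ gives the first two conditions in (3.1). Its surjectivity gives the third, because every $W\in\ker M_X\cap\ker M_Z$ satisfies (3.2).

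Conversely, assume (3.1) and let $W$ satisfy (3.2). Then
$$W\bullet M_XM_ZW=M_XW\bullet M_ZW=0 .$$
By Lemma 2.3 and (1.4), the operator $M_XM_Z=M_ZM_X$ is positive semidefinite, so it annihilates $W$ by (1.3). Together with (3.2), this says that
$$M_ZW\in\ker M_X\cap\mathcal L=0,\qquad M_XW\in\ker M_Z\cap\mathcal L^\perp=0 .$$
The third condition in (3.1) now gives $W=0$. Thus $\Phi$ is surjective, and (i) holds. □

*Remark 3.2 (Earlier work).* The implication (ii) ⇒ (i) is due to Alizadeh, Haeberly and Overton [4] for semidefinite programs. See [2, 5] for quadratic cones, and Faybusovich [8] for symmetric cones. The map $\Phi$ and the kernel form of the two nondegeneracy conditions are known. Both appear, for instance, in [13, §§2.3–2.4], where the invertibility of $\Phi$ is quoted. The equivalences in [6, 11] concern a different, nonsmooth system, for which strict complementarity is not needed.

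Taking a null vector of a transposed Jacobian and pairing its two images is a device from the study of merit functions for monotone complementarity problems; see Geiger and Kanzow [9]. Our contribution is to apply it to $\Phi$, where it leads straight to the three subspaces in (3.1).

*Remark 3.3 (What is saved).* The earlier proofs of (ii) ⇒ (i) known to us use strict complementarity first. They split the space into three parts, on which only $M_X$, only $M_Z$, or both are invertible. They then solve or eliminate on the common part and establish definiteness of the resulting form. In [10] this takes a normal form for each kind of block, a parametrization of the solutions of the linearized equations, and a separate inner product computation for each cone. The necessity of strict complementarity takes a further construction and dimension count. (This itemized comparison is with [10]; the methods of [2, 4, 8] are summarized from memory.)

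Here strict complementarity is used last. There is no splitting, normal form or inverse, and no Jordan structure theory is used. The necessity of strict complementarity takes one sentence.
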